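# Delayed Adversarial Attacks on Linear Bandits: A Secret Head Start Too Short to Learn From Can Still Protect

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strong reward-poisoning attacks that begin after $T_1$ clean rounds, in $d$-dimensional linear bandits with i.i.d. contexts, bounded rewards and known horizon $T$. The attacker knows the instance but learns only $b$ bits about the clean rounds. For two arms per context, we show that the optimal worst-case regret per round, among learners with clean regret $\tilde O(\sqrt{dT})$, is

$$\eta_*=\min\Big\{1,\sqrt{(\sqrt d+\min\{b,d\})/T_1}\Big\}$$

up to logarithmic factors. This holds for attack budgets from $\tilde\Theta(\sqrt{dT})$ up to order $\eta_*^3T$. Thus about $\sqrt d$ secret rounds protect a learner that needs about $d$ rounds to learn, and leaked bits add linearly to the required delay. For a fixed arm set and $b=0$, the worst-case rate in an analogous budget range is $\sqrt{d/T_1}$, whereas the learning error is $d/\sqrt{T_1}$. The defense wraps any base learner and is not told the start time, the budget or the context distribution.

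## 1 Introduction

Bandit algorithms drive recommendation and advertising systems, and they learn from feedback that outsiders can tamper with. In the strong attack model (Jun et al., 2018), an attacker sees the chosen arm and its reward, and then alters the reward at a cost. If the attacker is present from the first round, low regret itself is a vulnerability. A learner with regret $\bar R$ on clean data can be driven to linear regret with a budget of order $\bar R$ (Liu and Shroff, 2019; He et al., 2022).

Anonymous (n.d.) points out that real attackers arrive late and know little about how learning began. That paper analyzes a fixed oracle attack on UCB and $\epsilon$-greedy, and finds that it succeeds only if it starts within an explicit fraction of the horizon. The explanation given is that the learner has already estimated the arms well.

This leaves a basic question open: *how late must the attacker be for some no-regret learner to withstand every attack of sublinear cost?* If protection came from having learned, the answer would be the sample complexity of the problem. We show that it can be quadratically smaller. The learner can learn from the poisoned rounds and use the clean ones only to check the result. Checking takes fewer samples than learning, and the attacker must keep paying to make the check fail.

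### 1.1 Original Contributions

- We give a black-box defense for linear bandits with i.i.d. contexts against delayed attackers that learn at most $b$ bits about the clean phase (Theorem 4.4). The value of $b$ need not be known, at the price of a factor $\sqrt d$ in the terms that do not involve the delay (Proposition 4.5).
- We prove lower bounds for all learners. They match up to logarithms, in the budget range of Corollary 5.4, for two arms with any $b$ and for worst-case fixed arm sets with $b=0$.
- We locate the successfulness threshold for two arms and polynomial horizons. If $T_1=d^\alpha$ and $b=d^\beta$, it is $\alpha^*=\max\{1/2,\min\{\beta,1\}\}$ (Corollary 5.5).

The table compares the delay that limits regret to $\eta$ per round, in that budget range, with the standard number of rounds needed to learn an $\eta$-optimal policy (see Shamir, 2015, for the middle row). Entries are worst-case and omit logarithms.

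| Problem | Delay needed | Rounds to learn |
|---|---|---|
| Two arms with contexts, $b$ bits leaked | $(\sqrt d+\min\{b,d\})/\eta^2$ | $d/\eta^2$ |
| Fixed arms in $\mathbb R^d$, $b=0$ | $d/\eta^2$ | $d^2/\eta^2$ |
| $K$ unrelated arms, $b=0$ | $K/\eta^2$ | $K/\eta^2$ |

The last row explains why the separation does not appear in the multi-armed setting of Anonymous (n.d.).

**Related Works.** Near-optimal guarantees against strong corruption in linear bandits require a known budget (Bogunovic et al., 2021; He et al., 2022; Di and Gu, 2026). Rangi et al. (2022) defend multi-armed bandits against strong attacks by verifying enough rewards to identify the best arm. Wang et al. (2024) detect attacks with a homogeneity test, but do not address recovery. Zeng et al. (2026) study the complementary threat, in which the warm-start data are poisoned.

That testing can take $\sqrt d$ samples is well known (Paninski, 2008; Ingster et al., 2010; Kong and Valiant, 2018). This fact has been used for verifying learned models (Goldwasser et al., 2021), for estimating optimal values (Kong et al., 2020) and for bandit model selection (Foster et al., 2019). Our test adapts the estimator of Foster et al., without their eigenvalue assumption. The union bound over messages follows Dwork et al. (2015), and the use of several sample sizes is in the spirit of Lepski (1990). Our priors follow Paninski (2008) and the Chebyshev moment matching of Wu and Yang (2019). To our knowledge, it is new that testing determines the delay needed against poisoning, and that leakage enters this delay additively.

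## 2 Preliminaries

The learner knows the horizon $T$, a feature map $\phi:\mathcal X\times[K]\to\mathbb R^d$ with $\|\phi\|\le1$, and a compact set $\Theta\subset\mathbb R^d$. Write $f_\theta=\langle\theta,\phi\rangle$. We assume that $\|\theta\|\le\sqrt d$ and $|f_\theta|\le1$ for all $\theta\in\Theta$.

In round $t$, a context $x_t$ is drawn independently from an unknown distribution $\mathcal D$, and the learner picks an arm $a_t$. A reward $r_t\in[-1,1]$ is then drawn from a law that depends only on $(x_t,a_t)$ and has mean $f_{\theta^*}(x_t,a_t)$, where $\theta^*\in\Theta$ is unknown. Let $\phi_t=\phi(x_t,a_t)$. The gaps and the regret are

$$\Delta_\theta(x,a)=\max_{a'}f_\theta(x,a')-f_\theta(x,a),\qquad R(T)=\sum_{t=1}^T\Delta_{\theta^*}(x_t,a_t).$$

A problem with a single context has *fixed arms*. Multi-armed bandits are the case $\phi(x,a)=e_a$.

Fix an exploration policy $q(\cdot\mid x)$ and a number $\kappa\ge1$ such that

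$$\max_a\langle z,\phi(x,a)\rangle^2\le\kappa\sum_aq(a\mid x)\langle z,\phi(x,a)\rangle^2\quad\text{for all }x\text{ and }z.\tag{1}$$

The uniform policy gives $\kappa=K$, and an optimal design gives $\kappa=d$ (Kiefer and Wolfowitz, 1960). Let $\Sigma=\mathbb E[\phi\phi^\top]$ under $\mathcal D$ and $q$. With $\|z\|_V^2=z^\top Vz$, the *error* of a parameter is $\mathcal E(\theta)=\|\theta-\theta^*\|_\Sigma^2$.

The symbols $O$ and $\lesssim$ hide absolute constants. A tilde also hides powers of $\log(dT/\delta)$, where $\delta$ is the failure probability.

## 3 Delayed-Attack Framework with Leakage

The attacker subtracts $c_t$ from the reward, so the learner sees $\tilde r_t=r_t-c_t$. Contexts are not corrupted. We may assume $\tilde r_t\in[-1,1]$, since clipping only reduces $|c_t|$. Like the oracle attacker of Anonymous (n.d.), ours knows the instance. It also knows the learner's algorithm and has an independent random seed.

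**Definition 3.1 (Delayed attack).** A $(T_1,b,C)$-attack satisfies the following conditions.

1. We have $c_t=0$ for $t\le T_1$, and $\sum_t|c_t|\le C$.
2. After round $T_1$, the attacker receives a $b$-bit message. It may be any function of the seed and the first $T_1$ rounds.
3. For $t>T_1$, the corruption $c_t$ is a function of the seed, the message and $(x_u,a_u,r_u)_{T_1<u\le t}$.

The case $b=0$ is an attacker who was simply absent. The case $b=\infty$ is one who watched the clean phase but could not alter it.

With contexts, a target arm $\tau$ may be optimal in some rounds. We therefore measure profitability by regret rather than by the number $N_\tau(T)$ of target pulls alone. Pulls with gap at least $\Delta$ number at most $R(T)/\Delta$.

**Definition 3.2 (Successfulness).** Along a sequence of problems, an attack is successful if $C=o(T)$ and $R(T)=\Omega(T)$ with probability bounded away from zero.

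## 4 Theoretical Analysis

### 4.1 The Sealed-Audit Learner

The inputs are $b$, an accuracy $\epsilon\in(0,1]$, a confidence level $\delta\in(0,1)$, and a base learner $\mathcal B$. We assume that on every clean instance, $\mathcal B$ has regret at most a known value $R_0$ with probability $1-\delta$. For a large absolute constant $\gamma$, set

$$\Lambda=\log\frac{16dT}\delta,\quad\iota=\lceil\gamma\Lambda\rceil,\quad L=\Big\lceil\log_2\frac1\epsilon\Big\rceil,\quad\rho_\ell=\frac{4^{-\ell}}\kappa,\quad m_k=2^k\Big\lceil\frac{\iota^2d}{\rho_L}\Big\rceil.$$

The learner goes through four stages, stopping at round $T$.

1. **Seal.** Collect blocks of rounds $\ell=0,\dots,L$, in this order. Block $\ell$ is used only to compute a score $U_\ell(\theta)$, defined below.
2. **Calibrate.** Play $q$ for $m_0$ rounds, and set $M=(\iota I+\sum_t\phi_t\phi_t^\top)/m_0$ using those rounds.
3. **Audit.** In phase $k=0,1,\dots$, play $q$ for $m_k$ rounds. Let the *candidate* $\hat\theta_k$ be the least-squares fit to these rounds over $\Theta$, with ties broken by a fixed rule. Consult every block $\ell$ with $2^{-\ell}T\ge m_k$. If $U_\ell(\hat\theta_k)\le\rho_\ell$ for all of them, accept $\hat\theta=\hat\theta_k$ and go to Stage 4.
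4. **Guard.** Run $\mathcal B$ until the sum of $\Delta_{\hat\theta}(x_t,a_t)$ over this stage exceeds $R_0+3\epsilon T+\iota$. From then on, play greedily for $\hat\theta$.

The learner does not know which blocks are clean. It therefore ignores block $\ell$ once a phase is longer than $2^{-\ell}T$, which limits the time a poisoned block can waste.

**General score.** Let $A=\sqrt d+\min\{b,d\}$. Block $\ell$ consists of $2\iota+1$ pairs of groups. Each group has $n_\ell=\lceil\iota A/\rho_\ell\rceil$ rounds played with $q$. For one pair, let $y$ and $y'$ be the two group averages of $\tilde r_t\phi_t$. The score $U_\ell(\theta)$ is the median over pairs of

$$(y-M\theta)^\top M^{-1}(y'-M\theta).\tag{2}$$

**Score for fixed arms and $b=0$.** In this case a cheaper score is available, and we put $A=1$. For each $j=0,\dots,J$, where $J=\lceil\log_4(\iota/\rho_\ell)\rceil$, draw $\lceil\iota^24^{-j}/\rho_\ell\rceil$ arms from $q$ and pull each one $\iota4^j$ times. Let $F_j(\theta)$ be the fraction of these draws whose average observed reward differs from $f_\theta$ by more than $2^{-j}$. Set $U_\ell(\theta)=\sum_j4^{-j}F_j(\theta)$.

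### 4.2 Profitability Analysis

The next three lemmas hold under any $(T_1,b,C)$-attack, provided that phase $0$ ends within the horizon. All proofs are in Appendix A. The first lemma shows that spoiling a candidate is expensive.

**Lemma 4.1.** *With probability at least $1-\delta/4$, every candidate satisfies $\mathcal E(\hat\theta_k)\le\rho_L/80+8C/m_k$.*

The second shows that a clean block measures the error of every candidate, even though the attacker influences the candidates.

**Lemma 4.2.** *With probability at least $1-\delta/2$, every block $\ell$ that ends by round $T_1$ and every candidate $\theta$ satisfy*

$$\mathcal E(\theta)/20-\rho_\ell/2\le U_\ell(\theta)\le20\,\mathcal E(\theta)+\rho_\ell/2.\tag{3}$$

The key point is that the noise in (2) has two parts. The quadratic part costs $\sqrt d$ samples, but it is the same for every candidate, so leaked information cannot exploit it. The linear part depends on the candidate, but it is one-dimensional. This is why $\sqrt d$ and $b$ add.

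The third lemma shows that an accurate parameter tracks the true regret without using any rewards.

**Lemma 4.3.** *With probability at least $1-\delta/4$, if Stage 4 is reached, then the sum over its rounds satisfies*

$$\sum_t\max_a|\Delta_{\hat\theta}(x_t,a)-\Delta_{\theta^*}(x_t,a)|\le3T\sqrt{\kappa\,\mathcal E(\hat\theta)}+\iota.$$

**Theorem 4.4.** *In the setting of Section 2, let $A=\sqrt d+\min\{b,d\}$, or $A=1$ for fixed arms with $b=0$. Without an attack, the sealed-audit learner has $R(T)\le R_0+\tilde O(\kappa d/\epsilon^2)$ with probability at least $1-2\delta$. For all $1\le T_1\le T$ and $C\ge0$, under any $(T_1,b,C)$-attack, with probability at least $1-\delta$,*

$$R(T)\le R_0+\tilde O\Big(T\sqrt{\frac{\kappa A}{T_1}}+\frac{\kappa d}{\epsilon^2}\Big)+O\big(\epsilon T+(\kappa C)^{1/3}T^{2/3}\big).$$

We call the following choice the *default tuning*. Take $\delta=1/T$ and $\epsilon=\min\{1,(\kappa d/T)^{1/4}\}$. For $\kappa=K$, let $\mathcal B$ be SquareCB, which has $R_0=\tilde O(\sqrt{KdT})$ (Foster and Rakhlin, 2020). For $\kappa=d$, let it be OFUL, which has $R_0=\tilde O(d\sqrt T)$ (Abbasi-Yadkori et al., 2011). The clean expected regret is then $\tilde O(\sqrt{\kappa dT})$.

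### 4.3 Discussion on Unknown Leakage

Underestimating $b$ does not affect the term that depends on the delay.

**Proposition 4.5.** *Run the learner with the general score and input $b=0$. For every $b$ and every $(T_1,b,C)$-attack, with probability at least $1-\delta$,*

$$R(T)\le R_0+\tilde O\Big(T\sqrt{\frac{\kappa(\sqrt d+\min\{b,d\})}{T_1}}\Big)+\sqrt d\;\tilde O\Big(\frac{\kappa d}{\epsilon^2}+\epsilon T+(\kappa C)^{1/3}T^{2/3}\Big).$$

## 5 Successfulness Threshold

We now show that no learner can manage with a much shorter delay. In the lower bounds, $T\ge50$, $1\le T_1\le T$, $\Theta=[-1,1]^d$, and rewards are $\pm1$. The target arm $\tau$ has feature vector $0$. The learner is arbitrary, except that its expected regret on every clean instance is at most $\bar R>0$. It may know $T_1$, $b$, $C$ and $\mathcal D$.

The attacker chooses a decoy parameter that explains the clean phase and makes $\tau$ optimal. It then imitates the decoy, paying only when the learner leaves $\tau$.

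**Lemma 5.1.** *Fix $\mathcal D$, numbers $0<\eta\le\omega\le1/2$, and finitely supported priors $\Pi_0,\Pi_1$ under which all mean rewards lie in $[-\omega,\omega]$. Suppose that:*

1. *for $\theta\sim\Pi_0$ and $x\sim\mathcal D$, almost surely every arm other than $\tau$ has mean at most $-\eta$;*
2. *for $\theta\sim\Pi_1$ and $x\sim\mathcal D$, with probability at least $1/2$ some arm has mean at least $\eta$;*
3. *the laws of the first $T_1$ clean rounds under the two priors are within total variation $1/24$.*

*Let $b\ge\log_2|\operatorname{supp}\Pi_0|$. Then there are an instance and a $(T_1,b,C)$-attack with $C\lesssim\omega\bar R/\eta$ such that, with probability at least $1/2$,*

$$N_\tau(T)\ge T-48\bar R/\eta\qquad\text{and}\qquad R(T)\ge\eta T/8-48\bar R.\tag{4}$$

**Theorem 5.2.** *Let the contexts be $[d]$, and let the only other arm have feature $e_x$ in context $x$. Put $\eta_*=\min\{1,\sqrt{(\sqrt d+\min\{b,d\})/T_1}\}$. For every $b$, there are an instance and a $(T_1,b,C)$-attack that achieve (4) with probability at least $1/2$, where*

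$$\eta\gtrsim\eta_*/\log^3(2d)\qquad\text{and}\qquad C\lesssim\bar R\log^2(2d).$$

*For $b=0$, both logarithmic factors can be removed.*

**Theorem 5.3.** *Consider the fixed arms $0,e_1,\dots,e_d$, and put $\eta_*=\min\{1,\sqrt{d/T_1}\}$. There are an instance and a $(T_1,0,C)$-attack that achieve (4) with probability at least $1/2$, where $\eta=\eta_*/30$ and $C\lesssim\bar R$.*

**Corollary 5.4.** *Consider either of the following families:*

- *two-arm problems with any $b$, where $\kappa=2$ and $\eta_*$ is as in Theorem 5.2;*
- *fixed-arm problems with $b=0$, where $\kappa=d$ and $\eta_*$ is as in Theorem 5.3.*

*Let $\bar R=\tilde\Theta(\sqrt{\kappa dT})$ be at least $\sqrt{\kappa dT}$ and bound the clean expected regret of the default tuning. Suppose that, for a large absolute constant $\gamma'$,*

$$\gamma'\bar R\log^3(2d)\le C\le\eta_*^3T/\kappa.$$

*Among learners with clean expected regret at most $\bar R$, the optimal worst-case expected regret under $(T_1,b,C)$-attacks is $\tilde\Theta(\eta_*T)$. The worst case is over feature maps, instances and attacks.*

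**Corollary 5.5.** *Fix $\nu>1$, $\alpha\in[0,\nu]$ and $\beta\ge0$. Consider two-arm problems with $T=\lceil d^\nu\rceil$, $T_1=\lfloor d^\alpha\rfloor$ and $b=\lfloor d^\beta\rfloor$, as $d\to\infty$. Let $\alpha^*=\max\{1/2,\min\{\beta,1\}\}$.*

- *If $\alpha>\alpha^*$, no attack is successful against the sealed-audit learner with $\kappa=2$ and the default tuning.*
- *If $\alpha<\alpha^*$, then on the problem of Theorem 5.2, every learner with $\bar R=o(T)$ admits a successful attack on some instance. With probability at least $1/2$, that attack also achieves $N_\tau(T)=T-o(T)$.*

For $\alpha^*<\alpha<1$ and uniform contexts in the problem of Theorem 5.2, the learner has seen only a vanishing fraction of the contexts when the attack starts. It is protected all the same.

## 6 Conclusions

A delayed attacker can be defeated before the learner has found a good policy, provided that the clean data stay largely secret. With two arms per context, the required delay scales as $\sqrt d+\min\{b,d\}$, so keeping early logs confidential can reduce it quadratically. We have not determined the optimal dependence on the number of arms in contextual problems, nor the optimal regret outside the budget range of Corollary 5.4.

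## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- Anonymous. Delayed adversarial attacks on stochastic bandits. Manuscript under review, n.d.
- I. Bogunovic, A. Losalka, A. Krause, J. Scarlett. Stochastic linear bandits robust to adversarial attacks. AISTATS, 2021.
- Q. Di, Q. Gu. Nearly minimax optimal regret for adversarial linear bandits with strong corruptions. arXiv:2610.38243, 2026.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.
- D. Foster, A. Krishnamurthy, H. Luo. Model selection for contextual bandits. NeurIPS, 2019.
- D. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- S. Goldwasser, G. Rothblum, J. Shafer, A. Yehudayoff. Interactive proofs for verifying machine learning. ITCS, 2021.
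- J. He, D. Zhou, T. Zhang, Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS, 2022.
- Y. Ingster, A. Tsybakov, N. Verzelen. Detection boundary in sparse regression. Electron. J. Stat., 2010.
- K.-S. Jun, L. Li, Y. Ma, X. Zhu. Adversarial attacks on stochastic bandits. NeurIPS, 2018.
- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canad. J. Math., 1960.
- W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.
- W. Kong, G. Valiant, E. Brunskill. Sublinear optimal policy value estimation in contextual bandits. AISTATS, 2020.
- O. Lepski. On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl., 1990.
- F. Liu, N. Shroff. Data poisoning attacks on stochastic bandits. ICML, 2019.
- L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Trans. Inf. Theory, 2008.
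- A. Rangi, L. Tran-Thanh, H. Xu, M. Franceschetti. Saving stochastic bandits from poisoning attacks via limited data verification. AAAI, 2022.
- O. Shamir. On the complexity of bandit linear optimization. COLT, 2015.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- Z. Wang, H. Wang, H. Wang. Stealthy adversarial attacks on stochastic multi-armed bandits. AAAI, 2024.
- Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann. Statist., 2019.
- Q. Zeng, M. Poon, X. Dai, Q. Zhang, J. Zuo. Beyond reward suppression: Near-optimal offline attacks on warm-start bandits with bounded rewards. arXiv:2610.10000, 2026.

## A Omitted Proofs

Constants hidden by $O$ and $\lesssim$ do not depend on $\gamma$.

We use Bernstein's inequality in matrix form (Tropp, 2012, Theorem 1.6). Let $Y_1,\dots,Y_n$ be i.i.d. centered $d_1\times d_2$ matrices with $\|Y_i\|\le B$ and $\|\mathbb EY_iY_i^\top\|,\|\mathbb EY_i^\top Y_i\|\le v$. With probability at least $1-(d_1+d_2)e^{-\xi}$, their average satisfies

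$$\|\bar Y\|\le\sqrt{2v\xi/n}+B\xi/n.\tag{B}$$

In particular, let $Y$ be real with $|Y|\lesssim1$ and $\mathbb EY^2\lesssim\mathbb EY$. With probability at least $1-2e^{-\xi}$, the average of $n$ independent copies satisfies

$$|\bar Y-\mathbb EY|\le\mathbb EY/2+O(\xi/n).\tag{B'}$$

Fix a $1/T$-net $\mathcal N\subseteq\Theta$ of size at most $(1+2T\sqrt d)^d\le e^{d\Lambda}$. Rounding $\theta$ to $\mathcal N$ changes $f_\theta$ by at most $1/T$ everywhere.

### A.1 The Sealed-Audit Learner

If $m_0\le T$, then $\iota/\rho_\ell\le T$, and so $J+1\lesssim\Lambda$. Summing the block lengths shows that, for either score,

$$\text{block }\ell\text{ ends by round }O(\iota^4\kappa A4^\ell).\tag{5}$$

Recall that $A\le2d$. If phase $0$ does not end within the horizon, then $T=\tilde O(\kappa d/\epsilon^2)$, and the regret bounds follow from $R(T)\le2T$. We assume from now on that it does end. In particular, there are at most $T$ blocks, groups and phases.

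We prove Lemmas 4.1 and 4.2 for the run in which no candidate is ever accepted. The actual run agrees with it until acceptance. In this run, actions never depend on rewards. Hence the contexts, actions and true rewards of different blocks, phases and the calibration stage are independent.

**Proof of Lemma 4.1.** For fixed $\theta$, let $Y_t=(f_\theta-r_t)^2-(f_{\theta^*}-r_t)^2$, evaluated at $(x_t,a_t)$. Then $|Y_t|\le4$, $\mathbb EY_t=\mathcal E(\theta)$ and $\mathbb EY_t^2\le16\,\mathcal E(\theta)$.

Apply (B') with $\xi=(d+1)\Lambda$ to all net points and phases, and then round. With probability at least $1-\delta/4$, the average over each phase $k$ satisfies

$$\bar Y\ge\mathcal E(\theta)/2-O(d\Lambda/m_k)\quad\text{for all }\theta\in\Theta.$$

Replacing $r_t$ by $\tilde r_t$ changes $Y_t$ by at most $4|c_t|$. After this replacement, the average at $\hat\theta_k$ is at most zero. Thus $\mathcal E(\hat\theta_k)\le O(d\Lambda/m_0)+8C/m_k$. For large $\gamma$, the first term is at most $\rho_L/80$. ∎

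**Proof of Lemma 4.2.**

*Step 1: the attacker has few candidates to choose from.* Fix the attacker's seed and a block $\ell$ that ends by round $T_1$. Condition on the contexts, actions and true rewards outside this block. This fixes $M$ and leaves the law of the block unchanged.

By Definition 3.1, the corruptions depend on the block only through the message. All candidates therefore lie in a fixed set $\mathcal G$ of at most $2^bT$ points, one for each message and phase. If $b\ge d$, we take $\mathcal G=\Theta$ instead. It suffices to prove (3) on $\mathcal G$.

*Step 2: calibration.* Let $\lambda=\iota/m_0$, so that $\lambda d\le\rho_L/\iota$. Put $V=\Sigma+\lambda I$ and $\psi_t=V^{-1/2}\phi_t$. Then $\|\psi_t\|^2\le1/\lambda$ and $\mathbb E\psi_t\psi_t^\top\preceq I$. We apply (B) twice with $\xi=\Lambda$.

For the centered matrices $\psi_t\psi_t^\top$, we have $B,v\le1/\lambda$. The deviation is at most $1/2$ for large $\gamma$, so $V/2\preceq M\preceq2V$.

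For the centered vectors $\langle\theta^*,\phi_t\rangle\psi_t$, we have $B\le2/\sqrt\lambda$ and $v\le d$. This gives $\|(M-V)\theta^*\|_{V^{-1}}\lesssim\sqrt{\lambda d}$. We also have $\|\lambda\theta^*\|_{V^{-1}}\le\sqrt{\lambda d}$.

Put $g_0=(\Sigma-M)\theta^*$. With probability at least $1-\delta/4$, we conclude that

$$V/2\preceq M\preceq2V\qquad\text{and}\qquad\|g_0\|_{M^{-1}}^2\lesssim\rho_L/\iota.\tag{6}$$

*Step 3: the general score.* Assume (6). For one pair, put $g=y-\Sigma\theta^*$ and $g'=y'-\Sigma\theta^*$. With $z=\theta^*-\theta$, we have $y-M\theta=Mz+g_0+g$. Hence (2) equals

$$\|z\|_M^2+2z^\top g_0+z^\top(g+g')+Q,\qquad Q=(g_0+g)^\top M^{-1}(g_0+g').\tag{7}$$

The term $Q$ does not depend on $\theta$. The vectors $M^{-1/2}g$ and $M^{-1/2}g'$ are independent and centered, with covariance at most $2I/n_\ell$. Since $n_\ell\ge\iota\sqrt d/\rho_\ell$,

$$\mathbb EQ^2\le\|g_0\|_{M^{-1}}^4+\frac{4\|g_0\|_{M^{-1}}^2}{n_\ell}+\frac{4d}{n_\ell^2}\lesssim\Big(\frac{\rho_\ell}\iota\Big)^2.$$

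By Markov's inequality, with probability at least $3/4$ a pair is *good*, meaning that

$$|Q|\lesssim\rho_\ell/\iota\qquad\text{and}\qquad\|g+g'\|_{M^{-1}}^2\lesssim\sqrt d\,\rho_\ell/\iota.\tag{8}$$

By Hoeffding's inequality, a majority of the pairs are good, except with probability $e^{-\iota/4}\le e^{-\Lambda}$.

Next, $z^\top g$ is a centered average of the variables $r_t\langle z,\phi_t\rangle$. These are bounded by $2$ and have second moment at most $\mathcal E(\theta)$. Apply (B) with $\xi=3A\Lambda$ to all groups and all points of $\mathcal G$, or of $\mathcal N$ when $b\ge d$. In either case there are at most $e^{A\Lambda}$ points. Moreover, $\xi/n_\ell\le3\rho_\ell/\gamma$, and rounding costs $O(1/T)=O(\rho_\ell/\gamma)$. Except with probability $e^{-\Lambda}$, all pairs and all $\theta\in\mathcal G$ therefore satisfy

$$|z^\top(g+g')|\le\mathcal E(\theta)/16+O(\rho_\ell/\gamma).\tag{9}$$

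Finally, (6) and $\|z\|^2\le4d$ give

$$|2z^\top g_0|\le\tfrac14\|z\|_M^2+O(\rho_L/\iota),\qquad\tfrac12\mathcal E(\theta)\le\|z\|_M^2\le2\mathcal E(\theta)+8\rho_L/\iota.\tag{10}$$

For every good pair, (7) thus lies between $\mathcal E(\theta)/4-O(\rho_\ell/\gamma)$ and $3\mathcal E(\theta)+O(\rho_\ell/\gamma)$. So does the median, which proves (3) for large $\gamma$.

*Step 4: the fixed-arm score.* Here $|\mathcal G|\le T$. Write $u_j=2^{-j}$ and $h=|f_\theta-f_{\theta^*}|\le2$. By Hoeffding's inequality, every average at every scale $j$ is within $u_j/2$ of its mean, except with probability $2Te^{-\iota/8}\le e^{-\Lambda}$. Then $F_j(\theta)$ lies between the empirical frequencies of $\{h>3u_j/2\}$ and $\{h>u_j/2\}$.

Apply (B') with $\xi=3\Lambda$ to these indicators, for all $j$ and all $\theta\in\mathcal G$. The weighted error terms sum to $O((J+1)\Lambda\rho_\ell/\iota^2)=O(\rho_\ell/\gamma)$. Except with probability $e^{-\Lambda}$, we get

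$$\tfrac12\,\mathbb E_q\sum_ju_j^2\mathbb I\{u_j<2h/3\}-O(\rho_\ell/\gamma)\le U_\ell(\theta)\le\tfrac32\,\mathbb E_q\sum_ju_j^2\mathbb I\{u_j<2h\}+O(\rho_\ell/\gamma).$$

The sum on the right is at most $16h^2/3$. The sum on the left is at least $h^2/9-u_J^2$, because its largest nonzero term, if there is one, has $u_j\ge h/3$. Since $u_J^2\le\rho_\ell/\iota$ and $\mathbb E_qh^2=\mathcal E(\theta)$, inequality (3) follows.

For either score, each block contributes failure probability at most $2e^{-\Lambda}\le\delta/(8T)$. A union bound over the blocks and (6) completes the proof. ∎

**Proof of Lemma 4.3.** Condition on the history at acceptance, and let $\chi(x)=\max_a|f_{\hat\theta}(x,a)-f_{\theta^*}(x,a)|\le2$. The two gaps differ by at most $2\chi(x)$. By (1) and Jensen's inequality, $\mathbb E\chi\le\sqrt{\kappa\,\mathcal E(\hat\theta)}$. The remaining contexts are i.i.d., so (B') with $\xi=\Lambda$ gives the claim. ∎

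**Proof of Theorem 4.4.** Work on the events of the three lemmas. By (3), a clean block $\ell$ rejects only candidates with $\mathcal E>\rho_\ell/40$, and it passes only candidates with $\mathcal E\le30\rho_\ell$.

*Without an attack,* take $T_1=T$ and $C=0$. Lemma 4.1 gives $\mathcal E(\hat\theta_0)\le\rho_L/80$, so the first candidate is accepted. Stages 1–3 then take $\tilde O(\kappa d/\epsilon^2)$ rounds. With probability $1-\delta$, an unguarded run of $\mathcal B$ has regret at most $R_0$. By Lemma 4.3, its estimated gaps then sum to at most $R_0+3\epsilon T+\iota$, so the guard never intervenes.

*Under attack,* let $\ell^*$ be the last block that ends by round $T_1$. If there is none, (5) gives $T_1\lesssim\iota^4\kappa A$, and the bound is trivial. Otherwise, either $\ell^*=L$ or the next block ends after $T_1$. By (5),

$$2^{-\ell^*}\lesssim\epsilon+\iota^2\sqrt{\kappa A/T_1}.\tag{11}$$

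Suppose that a consulted block $\ell$ rejects $\hat\theta_k$, so that $m_k\le2^{-\ell}T$. There are two cases.

- If $\ell>\ell^*$, then $m_k\le2^{-\ell^*}T$.
- If $\ell\le\ell^*$, then Lemma 4.1 gives $\rho_\ell<640C/m_k$. Since $\kappa\rho_\ell\ge(m_k/T)^2$, we get $m_k^3\le640\kappa CT^2$.

Phase lengths double. Hence the planned lengths of all phases that are started sum to $O(\bar m)$, where

$$\bar m=m_0+2^{-\ell^*}T+(\kappa C)^{1/3}T^{2/3}.$$

Suppose that $\hat\theta_k$ is accepted. Let $\ell$ be the largest consulted index with $\ell\le\ell^*$. It exists because block $0$ is always consulted. Either $\ell=\ell^*$ or $2^{-\ell}T<2m_k$. In both cases,

$$T\sqrt{\kappa\,\mathcal E(\hat\theta)}\le\sqrt{30}\,2^{-\ell}T\lesssim\bar m.$$

Whatever the attacker does to $\mathcal B$, the estimated gaps in Stage 4 sum to at most $R_0+3\epsilon T+\iota+2$. By Lemma 4.3, the regret of that stage is at most $R_0+O(\epsilon T+\bar m)$. Adding the earlier stages and using (11) proves the theorem. ∎

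**Proof of Proposition 4.5.** Now $A=\sqrt d$. Let $\mu=1+\min\{b,d\}/\sqrt d\le2\sqrt d$. Inequalities (6), (8) and (10) do not involve $b$. The union bound for (9) needs $\xi=3\mu A\Lambda$, which multiplies its remainder by $\mu$. A clean block therefore passes only candidates with $\mathcal E\lesssim\mu\rho_\ell$.

For rejections, we use (8) instead of (9). By Cauchy–Schwarz, a good pair has $|z^\top(g+g')|\le\sqrt d\,\|z\|_M^2+O(\rho_\ell/\iota)$ for all $z$. Thus

$$U_\ell(\theta)\le O(\sqrt d)\,(\mathcal E(\theta)+\rho_L)+\rho_\ell/2.$$

By Lemma 4.1, rejection by a clean consulted block implies $(m_k/T)^2\lesssim\sqrt d\,(\epsilon^2+\kappa C/m_k)$. The preceding proof therefore applies with

$$\bar m=m_0+2^{-\ell^*}T+d^{1/4}\big(\epsilon T+(\kappa C)^{1/3}T^{2/3}\big).$$

It bounds the regret of Stages 3 and 4 by $R_0+O(\sqrt\mu\,\bar m)$. The claim follows from (11) and $\sqrt\mu\lesssim d^{1/4}$. ∎

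### A.2 Lower Bounds

**Proof of Lemma 5.1.** Draw $\theta^*\sim\Pi_1$. The message is a decoy $\theta'$, drawn from the posterior of $\Pi_0$ given the first $T_1$ rounds. Afterwards, the attacker flips each reward with the least probability that changes its mean from $f_{\theta^*}$ to $f_{\theta'}$. This is free on $\tau$, and it costs at most $2\omega$ in expectation on any other pull. Ignore the budget for now.

Compare this with a clean run on $\theta'\sim\Pi_0$. Given the first $T_1$ rounds, the decoy and all later observations have the same joint law in both experiments. By condition 3, the two observed runs are within total variation $1/24$.

In the clean run, each non-target pull costs regret at least $\eta$. By Markov's inequality, there are more than $n=48\bar R/\eta$ such pulls with probability at most $1/48$. In the attacked run, the first $\lfloor n\rfloor$ such pulls cost more than $C=96\omega n$ with probability at most $1/48$.

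Now stop the attack just before it would exceed $C$. Then $N_\tau(T)\ge T-n$, except with probability $1/24+1/48+1/48=1/12$.

Call a context *profitable* if some arm has mean at least $\eta$ in it. By condition 2, with $\Pi_1$-probability at least $1/3$, the profitable contexts have mass at least $1/4$. Hence some $\theta^*$ with this property has failure probability at most $1/4$. Fix it.

By Hoeffding's inequality, at least $T/8$ rounds have profitable contexts, except with probability $e^{-T/32}\le1/4$. Each target pull in such a round costs at least $\eta$, which proves (4). ∎

**Proof of Theorem 5.2.** To check condition 3, we may reveal the reward of the non-target arm in every clean round. The actual history can be simulated from these data without knowing $\theta^*$. We use two constructions.

*Construction I: no leakage.* Let $\mathcal D$ be uniform on $[d]$. Set $\eta=\frac1{10}\min\{1,d^{1/4}/\sqrt{T_1}\}$ and $\omega=3\eta$. Let $\Pi_0$ be the point mass at $-\eta\mathbf 1$, so no message is needed. Under $\Pi_1$, let $\theta_x=-\eta+2\eta\sigma_x$ with independent uniform signs $\sigma_x$. Conditions 1 and 2 hold.

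Given $\sigma$, one observation $(x,r)$ has likelihood ratio $1+2\eta\sigma_xr/(1-\eta r)$ with respect to $\Pi_0$. Let $\sigma'$ be an independent copy of $\sigma$, and put $\zeta=4\eta^2/(1-\eta^2)\le5\eta^2$. The chi-squared divergence between the two laws satisfies

$$1+\chi^2=\mathbb E\Big(1+\frac{\zeta\langle\sigma,\sigma'\rangle}d\Big)^{T_1}\le\cosh\Big(\frac{\zeta T_1}d\Big)^d\le\exp\Big(\frac{\zeta^2T_1^2}{2d}\Big)\le e^{1/800}.$$

The total variation is at most $\sqrt{\chi^2}/2<1/24$.

*Construction II: the message names a decoy.* Take integers $p\ge1$ and $1\le S\le d$. Let $\mathcal D$ be uniform on $[S]$. Set $\omega=\frac12\min\{1,\sqrt{S/T_1}\}$ and $\eta=\omega/(12p^2)$.

Let $z_j=\cos(j\pi/p)$ for $0\le j\le p$, and let $z^*=1+1/(2p^2)$. Lagrange interpolation gives weights $w_j$, of sign $(-1)^j$, such that $P(z^*)=\sum_jw_jP(z_j)$ for every polynomial $P$ of degree at most $p$.

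Taking $P=1$ gives $\sum_jw_j=1$. The degree-$p$ Chebyshev polynomial equals $(-1)^j$ at $z_j$, and $z^*\le\cosh(1/p)$. Taking $P$ to be this polynomial gives $\sum_j|w_j|\le\cosh1<2$. Thus $W=\sum_jw_j^+<2$, and the probability measures

$$\frac1W\sum_jw_j^+\delta_{z_j}\qquad\text{and}\qquad\frac1W\Big(\delta_{z^*}+\sum_jw_j^-\delta_{z_j}\Big)$$

have the same moments up to order $p$.

Let $P_0$ and $P_1$ be their images under $z\mapsto\frac\omega3(z-1-\frac1{4p^2})$. Both are supported in $[-\omega,\omega]$. Moreover, $P_0$ is supported in $[-\omega,-\eta]$, and $P_1(\{\eta\})\ge1/2$. Under $\Pi_i$, draw the first $S$ coordinates independently from $P_i$ and set the others to zero. Conditions 1 and 2 hold. The message needs at most $pS$ bits, since $(p+1)^S\le2^{pS}$.

Condition on the contexts. Under each prior, rewards at different contexts are then independent. For a context seen $n$ times, the two reward densities with respect to the uniform law on $\{\pm1\}^n$ differ by

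$$\sum_{I\subseteq[n]}\Big(\int u^{|I|}\,d(P_1-P_0)(u)\Big)\prod_{i\in I}r_i.$$

The coefficients vanish for $|I|\le p$, and otherwise have absolute value at most $2\omega^{|I|}$. By orthogonality and Cauchy–Schwarz, this context contributes total variation at most $(\sum_{k>p}\binom nk\omega^{2k})^{1/2}$.

We have $\mathbb E\binom nk\le(T_1/S)^k/k!$. Put $v=\omega^2T_1/S\le1/4$. By Jensen's inequality, the overall total variation is at most

$$S\Big(\sum_{k>p}v^k/k!\Big)^{1/2}\le S\,v^{(p+1)/2}.\tag{12}$$

*Conclusion.* Let $p=\lceil\log_2(12d)\rceil$ and $b'=\min\{b,d\}$. If $b'\le\max\{\sqrt d,p\}$, then $b'\lesssim\sqrt d$. Construction I and Lemma 5.1 give $\eta\gtrsim\eta_*$ and $C\lesssim\bar R$.

Otherwise, use Construction II with $S=\lfloor b'/p\rfloor\ge b'/(2p)$. The message fits in $b$ bits, and (12) is at most $d\,2^{-p-1}\le1/24$. Lemma 5.1 gives $\eta\gtrsim p^{-5/2}\eta_*$ and $C\lesssim p^2\bar R$. ∎

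**Proof of Theorem 5.3.** Let $\omega=\eta=\eta_*/30$, and let $\Pi_0$ be the point mass at $-\eta\mathbf 1$. Under $\Pi_0$, some arm $e_i$ is pulled at most $T_1/d$ times in expectation during the clean phase. Let $\Pi_1$ be the point mass obtained by changing coordinate $i$ to $+\eta$.

Each pull of $e_i$ contributes Kullback–Leibler divergence $\eta\log\frac{1+\eta}{1-\eta}\le3\eta^2$. By the chain rule and Pinsker's inequality, the total variation is at most $\sqrt{3\eta^2T_1/(2d)}<1/24$. Lemma 5.1 applies with $b=0$. ∎

**Proof of Corollary 5.4.** The assumptions give $\sqrt{\kappa dT}\le\bar R\le\eta_*^3T$, so the default $\epsilon$ is at most $\eta_*$. They also give $(\kappa C)^{1/3}T^{2/3}\le\eta_*T$. Every term in Theorem 4.4 is therefore $\tilde O(\eta_*T)$, and the failure event adds $O(1)$ to the expectation.

For large $\gamma'$, the attacks of Theorems 5.2 and 5.3 fit within the budget $C$, and $48\bar R\le\eta T/16$. By (4), the expected regret is at least $\eta T/32$. ∎

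**Proof of Corollary 5.5.** If $\alpha>\alpha^*$, then $A/T_1$ and $d/T$ decay polynomially in $d$. The budget term in Theorem 4.4 has no logarithmic factor. Hence $R(T)=o(T)$ with probability at least $1-1/T$ whenever $C=o(T)$.

Now let $\alpha<\alpha^*$. If $\alpha\le1/2$, Construction I has $\eta=1/10$. Otherwise, pick $\beta'\in(\alpha,\alpha^*)$ and a constant integer $p$ with $(p+1)(\beta'-\alpha)>2$. Use Construction II with $S=\lceil d^{\beta'}\rceil$. Then $\omega=1/2$ and $v\le d^{\alpha-\beta'}$, so (12) tends to zero. Also, $pS\le b$ for large $d$.

In both cases $\eta$ is a positive constant. Lemma 5.1 gives an attack with $C=o(T)$ such that $N_\tau(T)=T-o(T)$ and $R(T)=\Omega(T)$ with probability at least $1/2$. ∎
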